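# Testing the Schoenberg Condition in Latent Space Network Models: Minimax Rates and a Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Ma (2017) showed that inner-product models can be used to fit latent space networks whose centered latent component is positive semi-definite, a requirement they call the Schoenberg condition. Their error rate $\psi_n$ is also the size of a violation that one can detect by fitting the model without this constraint. This paper determines how far that detection rate can be improved. We consider logistic networks with $n$ nodes, edge density of known order $p$, bounded latent vectors and degree parameters, and no covariates, and we assume $np\ge\log^{16}n$. With at most $k$ positive and $k$ negative latent dimensions, where $\log^8n\le k\le\sqrt{np}$, the squared minimax separation is of order $\psi_n^2/\log^4k$. With unrestricted dimensions it is of order $\psi_n^2/\log^2(np)$. Both rates are cases of one formula, which also allows fewer negative than positive dimensions. The optimal test is not computationally efficient. For sufficiently sparse networks, we show that polynomials of degree up to $1/(64p)$ cannot improve on the order of $\psi_n$.

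## 1 Introduction

Latent space models describe a network by attaching an unobserved vector to each node [1]. They differ in how these vectors affect edge formation, and the right choice is rarely known. Ma and Ma [2] showed that one can often avoid making it. A single convex program fits inner-product models, distance models and Gaussian kernel models alike, because in each case the doubly centered matrix of edge logits is positive semi-definite. This is their *Schoenberg condition*.

The condition is restrictive. It fails when nodes prefer partners unlike themselves in some latent trait, and such heterophily is a main motivation for models with indefinite latent components [3, 4]. In that case the negative part of the latent component is an error that no inner-product fit can remove. A user of the methods in [2] therefore needs to know whether this part is present.

The obvious check is to drop the semi-definiteness constraint, refit, and inspect the negative eigenvalues. This detects violations as large as the estimation error $\psi_n$ in [2]. However, testing is often much easier than estimation, which raises two questions:

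- How much smaller than $\psi_n$ can a violation be and still be detected?
- Can the improvement be obtained by an efficient method?

### 1.1 Main contributions

We answer the first question and give evidence on the second. Throughout, there are no covariates, the latent vectors and degree parameters are bounded, and the edge density is of known order $p$. The latent component has at most $k$ positive and $s\le k$ negative eigenvalues.

1. We find the minimax separation rate up to constants when $np\ge\log^{16}n$ and $s\ge\log^8n$ (Theorem 4.2). Three cases are listed below.

| Dimensions | Squared rate $\psi_n^2$ from [2] | Squared minimax separation |
|---|---|---|
| $s=k\le\sqrt{np}$ | $nk/p$ | $nk/(p\log^4k)$ |
| $s\le k^{0.99}$, $k\le\sqrt{np}$ | $nk/p$ | $ns/p$ |
| unrestricted | $n^{3/2}/\sqrt p$ | $n^{3/2}/(\sqrt p\,\log^2(np))$ |

   In the first and last cases, deciding whether the Schoenberg condition holds is within logarithmic factors of estimating the whole logit matrix.

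2. We construct a test that attains this rate. It needs no eigenvalue gap, no bound on a condition number and no lower bound on the strength of the positive latent dimensions. Its initialization uses exhaustive search.

3. Suppose that $s=k$, that $\min\{k,\sqrt{np}\}\to\infty$ and that $p\min\{k^2,np\}\to0$. We prove that polynomials of degree at most $1/(64p)$ fail at every separation $o(\psi_n)$ (Theorem 4.3). In this regime, the low-degree heuristic predicts that the rate of [2] is the limit for efficient tests.

### 1.2 Other related works

Lubold, Chandrasekhar and McCormick [5] test hypotheses on latent geometry through the eigenvalues of an estimated distance matrix between cliques. Positive semi-definiteness has also been studied in property testing, where entries are observed without noise and the cost is the number of queries [6, 7]. We are not aware of an earlier minimax rate for testing it from a network.

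That a convex null hypothesis can be nearly as hard to test as to estimate is known for positivity of a function [8] and for the orthant in Gaussian noise [9]. Our use of moment matching and polynomial approximation follows [10, 11, 12]. The closest matrix result is that of Thépaut and Verzelen [13], who find logarithmic gains in estimating Schatten norms under additive Gaussian noise. Unbiased estimation of spectral moments by multilinear statistics appears in [14].

In the present problem the link is nonlinear, the noise variances are unknown, and the null hypothesis contains eigenvalues far above the noise level. To handle the link, we combine a minimum distance estimator in the style of Yatracos [15] with data fission [16], using the logistic offset noted in [17].

The second moment bound for a weak spike is standard [18]. For the low-degree method see [19], and for spikes in inhomogeneous noise see [20]. Theorem 4.3 compares two planted distributions, as in [21], and its source of hardness is that of sparse principal component analysis [22].

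### 1.3 Organization

Section 2 defines the models and the testing problem. Section 3 describes two tests, and Section 4 states the results. Section 5 discusses open problems. All proofs are in Section 6.

**Notation.** We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{S_4}$ for the Frobenius, operator, nuclear and Schatten 4-norms, and $\circ$ for the entrywise product. A real symmetric matrix has spectral decomposition $H=H_+-H_-$, and $|H|=H_++H_-$. Let $J=I-1_n1_n^\top/n$ and $\sigma(x)=1/(1+e^{-x})$. The Chebyshev polynomial of degree $L$ is $\mathsf T_L$. A subscript $e$ denotes a pair $i<j$. Arrays indexed by pairs are viewed as symmetric matrices with zero diagonal. Constants $c,C$ depend only on the bound $M$ below and may change between occurrences. Limits are as $n\to\infty$.

## 2 Latent space models

### 2.1 Inner-product models and an indefinite extension

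Fix $M>0$, and let $p=p_n\in(0,1]$. Both are known. We observe independent variables $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$, where $P_{ij}=\sigma(\Theta_{ij})$ and

$$\Theta_{ij}=\log p+\alpha_i+\alpha_j+z_i^\top z_j-w_i^\top w_j,\qquad z_i\in\mathbb R^k,\quad w_i\in\mathbb R^s. \tag{1}$$

The diagonal of $\Theta$ is also defined by (1). For $s\le k\le n$, let $\mathcal F(k,s)$ be the set of such matrices with $|\alpha_i|,\|z_i\|^2,\|w_i\|^2\le M$ for all $i$.

The class $\mathcal F(k,0)$ is the inner-product model of [2] without covariates, in the regime where their parameters $M_1$ and $M_2$ both equal $\log(1/p)+O(1)$. The class $\mathcal F(n,0)$ contains every model satisfying the Schoenberg condition whose kernel and degree parameters are bounded by $M/4$. For $s>0$, model (1) is a logistic version of Hoff's eigenmodel [3].

We write
$$d=np,\qquad \lambda=\sqrt{n/p}=n/\sqrt d .$$
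Thus $d$ is the order of the expected degrees, and $\lambda$ is the noise level for an eigenvalue of $\Theta$. On $\mathcal F(k,0)$, Theorems 4.1 and 4.3 of [2] bound the squared Frobenius error by a constant multiple of

$$\psi_n^2=\lambda^2\min\{k,\sqrt d\}. \tag{2}$$

### 2.2 The testing problem

We measure a violation of the Schoenberg condition by
$$\operatorname{dist}(\Theta)=\|(J\Theta J)_-\|_{\rm F}.$$
This is the Frobenius distance from $\Theta$ to the cone $\{\alpha1_n^\top+1_n\alpha^\top+G:G\succeq0\}$. Every inner-product fit, of any dimension, therefore has error at least $\operatorname{dist}(\Theta)$. We test

$$\mathcal H_0=\mathcal F(k,0)\qquad\text{against}\qquad \mathcal H_1(\rho)=\{\Theta\in\mathcal F(k,s):\operatorname{dist}(\Theta)\ge\rho\}.$$

The *risk at separation $\rho$* of a possibly randomized test $\phi$ is
$$\sup_{\Theta\in\mathcal H_0}\mathbb E_\Theta\phi+\sup_{\Theta\in\mathcal H_1(\rho)}\mathbb E_\Theta(1-\phi).$$

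The answer is expressed through effective dimensions. Put

$$K=\lceil\sqrt d\log^2d\rceil,\qquad \bar k=\min\{k,K\},\qquad \bar s=\min\{s,K\},\qquad \kappa=1+\log(\bar k/\bar s),$$

and define

$$\rho_n^2=\lambda^2\,\bar s\left(\frac{\kappa}{\log\bar k}\right)^4. \tag{3}$$

## 3 Two testing methods

### 3.1 A convex approach via penalized likelihood

The first method removes the semi-definiteness constraint from the convex approach of [2]. For $\gamma=C\sqrt d$, let $\check\Theta$ minimize

$$\sum_{i\ne j}\{\log(1+e^{\Theta_{ij}})-A_{ij}\Theta_{ij}\}+\gamma\,\|\Theta-(\log p)1_n1_n^\top\|_* \tag{4}$$

over symmetric matrices with $|\Theta_{ij}-\log p|\le4M$ for all $i,j$. The test rejects when $\operatorname{dist}(\check\Theta)>C\psi_n$.

### 3.2 A non-convex approach via Chebyshev polynomials

To improve on (4), a test must accumulate evidence from many negative eigenvalues that are individually below the noise level. We use a polynomial that is bounded on a positive interval and grows rapidly to its left. For a sufficiently large constant $b_0$, set

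$$b=1+2b_0,\qquad L=\lceil(\log\bar k)/100\rceil,\qquad \ell=\log^2n,\qquad f(y)=\{\mathsf T_L(1-2y/b)-1\}^4 .$$

**Algorithm 1.**

1. Independently for each pair, draw $A'_e\sim\mathrm{Bernoulli}(1/2)$ if $A_e=1$, and $A'_e\sim\mathrm{Bernoulli}(p/4)$ if $A_e=0$. From $A'$, compute the initial estimate $\widehat\Theta$ of Section 3.2.1.
2. Set $o_e=\log(2/p)$ if $A'_e=1$, and $o_e=-\log(2-p/2)$ otherwise. Form the residuals
$$\xi_e=\frac{A_e-\sigma(\widehat\Theta_e+o_e)}{\sigma'(\widehat\Theta_e+o_e)} .$$
3. Draw independent $\Omega_e\sim\mathrm{Bernoulli}(1/2)$, and compute
$$G_1=\lambda^{-1}J(\widehat\Theta+2\Omega\circ\xi)J,\qquad Q=(G_1+b_0I)_-,\qquad B=(I+|G_1+b_0I|)^{-1/2}.$$
4. Let the angles $\theta_e$ be independent with density $(1+\cos\theta)/(2\pi)$ on $[0,2\pi]$. Put $\omega_e=4(1-\Omega_e)\exp(\mathrm i\theta_e)$, and compute
$$G_2=\lambda^{-1}J(\widehat\Theta+\omega\circ\xi)J,\qquad W=\mathbb E_\theta\operatorname{Tr}f(BG_2B),$$
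where $\mathbb E_\theta$ averages over the angles only.
5. Reject if $\|Q\|_{\rm F}>\ell$ or $W>17(1+M)\bar k$.

Multiplication by $B$ on both sides shrinks large eigenvalues to the noise level without changing their signs. The matrix $G_2$ is complex symmetric. Since $\mathbb E\exp(\mathrm i\theta_e)=1/2$ and $\mathbb E\exp(\mathrm ij\theta_e)=0$ for $j\ge2$, the average in step 4 deletes every monomial in which a residual from $G_2$ is repeated. This removes the bias due to the unknown noise variances, and it makes $W$ real.

#### 3.2.1 Initialization

The linearization in step 2 leaves a quadratic remainder in each entry. We therefore need an initial estimate that is accurate in the entrywise fourth power.

For each dyadic $\delta\in[1/n,1]$, put $h_\delta=Cn\delta^{-2}\log^2n$. Fix a set $\mathcal N_\delta$ of at most $\exp(h_\delta)$ matrices that approximates every difference of two members of $\mathcal F(n,n)$ to within $\delta$ in each entry. Section 6.2.1 shows that such a set exists. Each $H\in\mathcal N_\delta$ gives a sign pattern $S_e=\operatorname{sign}(H_e)\mathbf 1\{|H_e|\ge2\delta\}$, whose support size we denote by $|S|$.

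Let $\widetilde A_e=(A'_e-p/4)/(1/2-p/4)$. Take any $\widehat\Theta\in\mathcal F(n,n)$ such that

$$\Big|\sum_eS_e\{\widetilde A_e-\sigma(\widehat\Theta_e)\}\Big|\le C\big(\sqrt{p|S|h_\delta}+h_\delta\big) \tag{5}$$

for all these $\delta$ and $S$. If there is none, take $\widehat\Theta=(\log p)1_n1_n^\top$.

## 4 Theoretical results

The parameters $p$, $k$ and $s$ may all depend on $n$.

### 4.1 Minimax rates

We first record the benchmark. Its proof is the usual nuclear norm argument, as in [2].

**Proposition 4.1.** *Suppose $d\ge\log n$ and $1\le s\le k\le n$. For suitable constants, the test of Section 3.1 has risk $o(1)$ at separation $C\psi_n$.*

The main theorem shows how far this benchmark can be improved.

**Theorem 4.2.** *Suppose $d\ge\log^{16}n$ and $\log^8n\le s\le k\le n$. There are constants $c_1,C_1>0$, depending only on $M$, such that the following hold with $\rho_n$ as in (3).*

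1. *Upper bound: Algorithm 1 has risk $o(1)$ at separation $C_1\rho_n$.*
2. *Lower bound: every test has risk at least $1-o(1)$ at separation $c_1\rho_n$.*

*For the lower bound, the two logarithmic assumptions can be replaced by $d\to\infty$ and $s\to\infty$.*

The table in Section 1.1 follows by substitution. Its last row is the case $k=s=n$, where $\bar k=\bar s=K$.

**Remark 4.1.** The exponent four reflects the one-sided nature of the hypothesis. Measure eigenvalues in units of $\lambda$. The data determine about $L\asymp\log\bar k$ moments of the eigenvalues below the noise level. A polynomial of degree $L$ that is bounded on $[0,1]$ can grow by a factor $e^{\kappa}$ at distance about $(\kappa/L)^2$ to the left of zero, and no sooner. Hence $\bar s$ negative eigenvalues of that size can be hidden among $\bar k$ positive ones. Their sum of squares gives (3).

### 4.2 A lower bound for low-degree tests

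A polynomial $g(A)$ *weakly separates* two distributions if its means differ by at least a constant multiple of the larger of its two standard deviations. Failure of weak separation at degree much larger than $\log n$ is commonly taken as evidence of computational hardness [19, 21]. It is not a proof that all polynomial time tests fail.

**Theorem 4.3.** *Let $s=k$. Suppose $\min\{k,\sqrt d\}\to\infty$ and $p\min\{k^2,d\}\to0$. There are priors $\Pi_0$ on $\mathcal H_0$ and $\Pi_1$ on $\mathcal F(k,k)$ with the following properties.*

1. *For every sequence $\rho=o(\psi_n)$, we have $\Pi_1(\mathcal H_1(\rho))\to1$.*
2. *Every polynomial $g$ of degree at most $1/(64p)$ satisfies*
$$|\mathbb E_{\Pi_1}g(A)-\mathbb E_{\Pi_0}g(A)|\le8\sqrt{p\min\{k^2,d\}}\,\sqrt{\operatorname{Var}_{\Pi_1}g(A)} .$$

For example, take unrestricted dimensions and $\log^{16}n\le d=o(\sqrt n)$. The convex test succeeds at separation $C\psi_n$, and polynomials of degree $\sqrt n$ fail at every smaller order. Algorithm 1 nevertheless succeeds at separation $C\psi_n/\log d$.

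## 5 Discussion

**Few negative dimensions.** The upper bound requires $s\ge\log^8n$, because the error bound for the initial estimate carries logarithmic factors. We do not know whether (3) is attained for smaller $s$. We have not treated $s>k$.

**Efficient tests in dense networks.** Theorem 4.3 rests on the fact that a rank one perturbation of the odds creates a negative eigenvalue in the logits when it is concentrated on few nodes. In sparse networks, low-degree polynomials cannot tell whether the perturbation is concentrated. The proof does not apply when $p$ is constant, and the efficient rate in that case remains open.

**Covariates.** With a term $\beta X$ and unknown $\beta$, a change in $\beta$ may absorb part of a violation. The separation rate should then depend on $X$.

## 6 Proofs of main theorems

Standard results used below are collected in Section 6.5.

### 6.1 Proof of Proposition 4.1

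Let $H=\Theta-(\log p)1_n1_n^\top$ and $\Delta=\check\Theta-\Theta$. Then $\operatorname{rank}(H)\le2k+2$ and $\|H\|_*\le4Mn$. By Lemma 6.5, $\|A-\mathbb EA\|_{\rm op}\le\gamma/2$ with probability $1-o(1)$. Since $\sigma'\ge cp$ on the feasible range, optimality in (4) gives

$$cp\sum_{i\ne j}\Delta_{ij}^2\le\frac\gamma2\|\Delta\|_*+\gamma(\|H\|_*-\|H+\Delta\|_*).$$

By the triangle inequality, the right side is at most $\frac32\gamma\|H\|_*$.

For a second bound, let $\Delta''$ be the compression of $\Delta$ to the null space of $H$, and let $\Delta'=\Delta-\Delta''$. Then $\|H+\Delta\|_*\ge\|H\|_*+\|\Delta''\|_*-\|\Delta'\|_*$. So the right side is also at most $\frac32\gamma\|\Delta'\|_*\le C\gamma\sqrt k\|\Delta\|_{\rm F}$.

The diagonal contributes at most $Cn\le C\lambda^2$ to $\|\Delta\|_{\rm F}^2$. The two bounds therefore give $\|\Delta\|_{\rm F}\le C\psi_n$. The claim follows because $\operatorname{dist}$ is 1-Lipschitz. ∎

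### 6.2 Proof of the upper bound in Theorem 4.2

Put $G=J\Theta J/\lambda$. For $\Theta\in\mathcal F(k,s)$, this matrix has at most $k$ positive and $s$ negative eigenvalues, and $\|G\|_*\le2M\sqrt d$. The same holds for $BGB$, since $0\prec B\preceq I$. Let $t_1,\dots,t_n$ be the eigenvalues of $BGB$, clipped to $[-b,b]$. We use two lemmas, both uniform over $\mathcal F(k,s)$.

**Lemma 6.1.** *With probability $1-o(1)$,*
$$\sum_e(\widehat\Theta_e-\Theta_e)^4\le C\lambda^2\log^3n .$$

**Lemma 6.2.** *With probability $1-o(1)$, there is a symmetric matrix $R$ such that*
$$\|R\|_{\rm F}\le\ell,\qquad \|G_1-G-R\|_{\rm op}\le b_0,\qquad \Big|W-\sum_if(t_i)\Big|\le\bar k .$$

We work on the event of Lemma 6.2.

**Under the null.** Here $G\succeq0$, so $G_1+b_0I\succeq R$. Hence $\|Q\|_{\rm F}\le\|R\|_{\rm F}\le\ell$.

For $y=b\sin^2\varphi\in[0,b]$, we have
$$1-\mathsf T_L(1-2y/b)=2\sin^2(L\varphi)\le2\min\{1,L^2y\}.$$
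Also $\operatorname{Tr}(BGB)\le M\sqrt d$, and $L\le\log d$ for large $n$. Therefore
$$\sum_if(t_i)\le16\min\{k,ML^2\sqrt d\}\le16(1+M)\bar k .$$
The test accepts.

**Under the alternative.** We may assume $\|Q\|_{\rm F}\le\ell$, since otherwise the test rejects. Let $x_1\ge x_2\ge\cdots$ and $x_1'\ge x_2'\ge\cdots$ be the eigenvalues of $G_-$ and $(BGB)_-$, padded with zeros. By assumption,

$$\sum_ix_i^2\ge C_1^2\,\bar s\kappa^4/\log^4\bar k\ge C_1^2\ell^2. \tag{6}$$

*Step 1: the negative part survives multiplication by $B$.* We have $G+R+2b_0I\succeq G_1+b_0I\succeq-Q$. It follows that

$$\sum_i(x_i-b)_+^2\le\|R+Q\|_{\rm F}^2\le4\ell^2. \tag{7}$$

Moreover,
$$B^{-2}=(1+b_0)I+G_1+2Q\preceq G+bI+R+2Q .$$
The matrix $R+2Q$ has $r\le9\ell^2$ eigenvalues above one. So there is a subspace of codimension $r$ on which
$$\|B^{-1}v\|^2\le v^\top Gv+(b+1)\|v\|^2 .$$

If $x_{i+r}>0$, intersect this subspace with the span of the first $i+r$ eigenvectors of $G_-$. The intersection has dimension at least $i$. For $v$ in it, the vector $v'=B^{-1}v$ satisfies
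$$v'^\top BGBv'=v^\top Gv\le-x_{i+r}\|v'\|^2/(b+1).$$
Thus $x_i'\ge x_{i+r}/(b+1)$. Combining this with (7) gives

$$\sum_i\min\{x_i',b\}^2\ge(b+1)^{-2}\Big(\frac12\sum_ix_i^2-4\ell^2-9b^2\ell^2\Big). \tag{8}$$

*Step 2: the polynomial detects it.* Put $y_i=L\sqrt{\min\{x_i',b\}/b}$. For large $C_1$, (6) and (8) yield $\sum_iy_i^4\ge cC_1^2\bar s\kappa^4$.

At most $s$ of the $y_i$ are nonzero, and $\sum_iy_i^2\le2ML^2\sqrt d\le2MK$. Fix $C_2\ge5$ with $e^{C_2}>1+17(1+M)$. Then
$$\sum_{y_i\le C_2\kappa}y_i^4\le\min\{s(C_2\kappa)^4,\ 2MK(C_2\kappa)^2\}\le(1+2M)\,\bar s\,(C_2\kappa)^4 .$$
For sufficiently large $C_1$, we conclude that $\sum_{y_i>C_2\kappa}y_i^4\ge\bar s$.

For $z\in[0,1]$, we have $\mathsf T_L(1+2z)=\cosh(2L\operatorname{arsinh}\sqrt z)\ge\cosh(L\sqrt z)$. Also $(\cosh y-1)^4\ge y^4e^y$ for $y\ge5$. Since $f\ge0$ on the real line,
$$\sum_if(t_i)\ge\bar s\,e^{C_2\kappa}\ge\bar s\,e^{C_2+\kappa-1}=e^{C_2}\bar k .$$
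The test rejects. ∎

#### 6.2.1 Proof of Lemma 6.1

A difference of two members of $\mathcal F(n,n)$ has entries $u_i^\top v_j$ for some vectors of norm at most $C$. By Lemma 6.6, we can map these $2n$ vectors into dimension $C\delta^{-2}\log n$ while changing all inner products by at most $\delta/2$. Round the images to a $c\delta$-net of a ball of radius $C$. The number of possible outcomes is at most $(C/\delta)^{Cn\delta^{-2}\log n}\le\exp(h_\delta)$. This constructs $\mathcal N_\delta$.

The $\widetilde A_e$ are independent and bounded, with means $P_e$ and variances at most $Cp$. By Bernstein's inequality and a union bound, the true $\Theta$ satisfies all the constraints (5) with probability $1-o(1)$.

On this event, let $\Delta=\widehat\Theta-\Theta$, and let $S$ be the sign pattern of its approximation in $\mathcal N_\delta$. The support of $S$ contains every pair with $|\Delta_e|\ge3\delta$. On this support, $S_e\Delta_e\ge\delta$. Applying (5) to both $\Theta$ and $\widehat\Theta$ gives
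$$cp\delta|S|\le\sum_eS_e\{\sigma(\widehat\Theta_e)-\sigma(\Theta_e)\}\le C\big(\sqrt{p|S|h_\delta}+h_\delta\big).$$
Hence
$$\#\{e:|\Delta_e|\ge3\delta\}\le\frac{Ch_\delta}{p\delta^2}\le C\lambda^2\delta^{-4}\log^2n .$$

Since $|\Delta_e|\le8M$, each of the $O(\log n)$ dyadic scales contributes at most $C\lambda^2\log^2n$ to $\sum_e\Delta_e^4$. Entries smaller than $6/n$ contribute $O(n^{-2})$. ∎

#### 6.2.2 Proof of Lemma 6.2

Condition throughout on a value of $A'$ for which the bound of Lemma 6.1 holds.

*Step 1: linearization.* By Bayes' rule, the $A_e$ are conditionally independent with success probabilities $\sigma(\Theta_e+o_e)$. Let $m_e=\mathbb E\xi_e$. We have $\sigma'(\widehat\Theta_e+o_e)\ge cp$ and $|\sigma''|\le\sigma'$. Taylor's theorem gives

$$|m_e-(\Theta_e-\widehat\Theta_e)|\le C(\Theta_e-\widehat\Theta_e)^2,\qquad |\xi_e|\le C/p,\qquad \mathbb E\xi_e^2\le C/p. \tag{9}$$

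Define
$$\widetilde G=\lambda^{-1}J(\widehat\Theta+m)J,\qquad R=\widetilde G-G,\qquad N=\lambda^{-1}J(\omega\circ m-m)J .$$
By (9) and Lemma 6.1, $\|R\|_{\rm F}^2\le C\log^3n+Cn/\lambda^2\le\ell^2$. The second term accounts for the diagonal.

*Step 2: operator norms.* Note that $\mathbb E(2\Omega_e)=\mathbb E\omega_e=1$. So each of $G_1-\widetilde G$, $G_2-\widetilde G$ and $N$ has the form $JEJ$, where $E$ has independent centered entries of variance at most $C/n$ and modulus at most $C/\sqrt d$. Apply Lemma 6.5 to real and imaginary parts. For large $b_0$, all three operator norms are at most $b_0$ on an event $\mathcal O$ of probability at least $1-Cne^{-cd}$.

Put $U=B\widetilde GB$. Whenever $\|G_1-\widetilde G\|_{\rm op}\le b_0$,
$$\|U\|_{\rm op}\le\|B(G_1+b_0I)B\|_{\rm op}+2b_0\le b .$$
On $\mathcal O$, both $BG_2B$ and $U+BNB$ therefore have operator norm at most $2b$.

Every polynomial expression below is deterministically bounded by $\exp(C\log^2n)$. Since $d\ge\log^{16}n$, the complement of $\mathcal O$ contributes $o(1)$ to its expectation.

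Write $f(y)=\sum_{j=4}^{4L}a_jy^j$. The polynomial $\mathsf T_L(1+2y/b)$ has nonnegative coefficients, because all its roots are negative. Therefore

$$\sum_jj|a_j|(2b)^j\le\sum_j|a_j|(4b)^j\le\mathsf T_L(9)^4\le18^{4L}\le C\bar k^{1/8}. \tag{10}$$

*Step 3: variance.* Let $\mathcal G$ be generated by $\Omega$ and $\Omega\circ A$. Given $\mathcal G$, the matrix $B$ is fixed, and $W$ is a multilinear polynomial in the independent variables $\{\xi_e:\Omega_e=0\}$. Its partial derivatives are
$$\partial_eW=2\lambda^{-1}\mathbb E_\theta\big[\omega_e\{JBf'(BG_2B)BJ\}_e\big].$$
The Efron–Stein inequality, (9) and (10) give

$$\mathbb E\operatorname{Var}(W\mid\mathcal G)\le\frac{C}{p\lambda^2}\,\mathbb E\|f'(BG_2B)\|_{\rm F}^2\le C\,\mathbb E\|f'(BG_2B)\|_{\rm op}^2\le C\bar k^{1/4}. \tag{11}$$

*Step 4: the remainder $R$.* Suppose $\|G_1-\widetilde G\|_{\rm op}\le b_0$. Let $u_i\in[-b,b]$ be the eigenvalues of $U$, ordered in the same way as the $t_i$. Clipping moves each eigenvalue of $BGB$ no further from $u_i$. So the Hoffman–Wielandt inequality gives $\sum_i(u_i-t_i)^2\le\ell^2$.

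The rank and nuclear norm bounds on $BGB$ give $\sum_it_i^2\le C\bar k$. Since $\ell\le\bar k^{1/4}$, we also get $\|U\|_{\rm F}^2\le C\bar k$, and hence $\|U\|_{S_4}^4\le C\bar k$. By (10), $|f'(y)|\le C\bar k^{1/8}|y|$ on $[-b,b]$. The Cauchy–Schwarz inequality now yields

$$\Big|\operatorname{Tr}f(U)-\sum_if(t_i)\Big|\le C\bar k^{1/8}\,\ell\,\bar k^{1/2}\le C\bar k^{7/8}. \tag{12}$$

*Step 5: bias.* By multilinearity, the conditional mean of $W$ is obtained by replacing $\xi$ with $m$ in $G_2$. That is,
$$\mathbb E(W\mid\mathcal G)=\mathbb E_\theta\operatorname{Tr}f(U+BNB).$$

In the expected fourth Schatten power of $\omega\circ m-m$, a closed walk of length four contributes only if each of its edges is repeated. Hence, by (9) and Lemma 6.1,
$$\mathbb E\|N\|_{S_4}^4\le\frac{C}{\lambda^4}\sum_i\Big(\sum_jm_{ij}^2\Big)^2\le\frac{Cn}{\lambda^4}\sum_em_e^4\le C\log^3n .$$

For $j\ge4$, telescoping and Hölder's inequality for Schatten norms give, on $\mathcal O$,
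$$|\operatorname{Tr}(U+BNB)^j-\operatorname{Tr}U^j|\le j(2b)^{j-4}\|N\|_{S_4}\big(\|U\|_{S_4}+\|N\|_{S_4}\big)^3 .$$
Sum over $j$ using (10), and recall that $\log n\le\bar k^{1/8}$. We obtain

$$\mathbb E\big|\mathbb E(W\mid\mathcal G)-\operatorname{Tr}f(U)\big|\le C\bar k^{1/8}\,\bar k^{3/4}\log^{3/4}n\le C\bar k^{31/32}. \tag{13}$$

The lemma follows from (11), (12), (13) and Markov's inequality. ∎

### 6.3 Proof of the lower bound in Theorem 4.2

We perturb the odds multiplicatively. Given edge probabilities $P_e$, put $\chi_e=(A_e-P_e)/\sqrt{P_e(1-P_e)}$. The products $\chi^F=\prod_{e\in F}\chi_e$, indexed by sets $F$ of pairs, form an orthonormal basis. If the odds of each pair are multiplied by $1+x_e$, the likelihood ratio is

$$\prod_e(1+\mu_e\chi_e)=\sum_F\mu^F\chi^F,\qquad \mu_e=\sqrt{P_e(1-P_e)}\,\frac{x_e}{1+P_ex_e}. \tag{14}$$

The proof relies on two lemmas. In this section $L\ge2$ is a free integer.

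**Lemma 6.3.** *Suppose $d\ge1$ and $P_e\le2p$ for all $e$. Draw $v$ uniformly from $\{\pm1\}^n$, draw $t\in[-1/8,1/8]$ independently, and multiply the odds by $1+tv_iv_j/\sqrt d$. If two laws of $t$ have the same first $L$ moments, the resulting laws of $A$ are within $2^{1-L}$ in total variation.*

**Lemma 6.4.** *Let $1\le a\le L$ and $x=a^2/L^2$. There are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $\{-x\}\cup[0,1]$ with the same first $L$ moments, such that $\nu_1(\{-x\})=e^{-7a}$ and $\int|y|\,d\nu_h(y)\le2/L^2$ for $h=0,1$.*

Apply Lemma 6.4 with $L=\lceil2\log_2\bar k\rceil$ and $a=1+\frac17\log(\bar k/\bar s)$. Under prior $h\in\{0,1\}$, draw independent $y_l\sim\nu_h$ and independent uniform $v_l\in\{\pm1\}^n$, for $l=1,\dots,\bar k$. For a small constant $\tau\le1/8$, put $u_l=\tau y_l/\sqrt d$ and

$$\begin{aligned}\Theta_{ij}&=\log p+\sum_l\log(1+u_lv_{li}v_{lj})\\&=\log p+\frac12\sum_l\log(1-u_l^2)+\sum_l\operatorname{artanh}(u_l)\,v_{li}v_{lj}.\end{aligned} \tag{15}$$

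*Step 1: boundedness.* Let each $y_l$ have either of the two laws. Since $\bar k\le K$, we have $\mathbb E\sum_l|y_l|\le2\bar k/L^2\le C\sqrt d$. For small enough $\tau$, a Chernoff bound shows that

$$\sum_l|u_l|\le\min\{M,1\}/2 \tag{16}$$

with probability at least $1-e^{-\sqrt d}$. On this event, (15) satisfies the norm bounds of Section 2.1, and all edge probabilities are at most $2p$.

*Step 2: indistinguishability.* Change the laws of the $y_l$ from $\nu_0$ to $\nu_1$ one at a time. At each change, condition on all other terms of (15), and apply Lemma 6.3 if those terms satisfy (16). The total variation distance between the two laws of $A$ is then at most $\bar k(2^{1-L}+e^{-\sqrt d})=o(1)$.

*Step 3: separation.* Under prior 0, all $u_l$ are nonnegative, so $\Theta\in\mathcal H_0$ on (16). Under prior 1, the number of negative $u_l$ is binomial with mean $e^{-7}\bar s$. With probability $1-o(1)$, it lies between $e^{-7}\bar s/2$ and $s$, and $\Theta\in\mathcal F(k,s)$.

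Let $V$ have columns $v_l$, so that
$$J\Theta J=JV\operatorname{diag}(\operatorname{artanh}u_l)\,V^\top J .$$
We have $\bar k=o(n)$ and $\mathbb E\|V^\top1_n\|^2/n=\bar k$. Together with Lemma 6.7, this gives $V^\top JV\succeq(n/2)I$ with probability $1-o(1)$. By Ostrowski's theorem, each negative $u_l$ then contributes an eigenvalue of $J\Theta J$ that is at most $-n|u_l|/2=-\tau x\lambda/2$. Therefore
$$\operatorname{dist}(\Theta)^2\ge c\,\bar s\,\lambda^2a^4/L^4\ge c_1^2\rho_n^2 .$$

The two priors are concentrated on $\mathcal H_0$ and $\mathcal H_1(c_1\rho_n)$, and their laws of $A$ differ by $o(1)$ in total variation. Every test thus has risk at least $1-o(1)$. ∎

#### 6.3.1 Proof of Lemma 6.3

Let $\mathcal L_t$ be the likelihood ratio (14), averaged over $v$. It is analytic in $t$ on a neighborhood of the complex disc $|t|\le1/4$. With $u=t/\sqrt d$ and $\varepsilon_e=v_iv_j$,
$$\mu_e=\sqrt{P_e(1-P_e)}\;\frac{u\varepsilon_e-P_eu^2}{1-P_e^2u^2}.$$
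On the disc, the coefficient of $\varepsilon_e$ has modulus at most $\eta=1/(2\sqrt n)$, and the constant term has modulus at most $\eta^2$.

Every product of the $\varepsilon_e$ has nonnegative mean. Hence $|\mathbb E\mu^F|\le\mathbb E\prod_{e\in F}(\eta\varepsilon_e+\eta^2)$. Introducing an independent copy $v'$ of $v$, we obtain

$$\begin{aligned}\|\mathcal L_t\|_{L^2}^2&\le\mathbb E\prod_e\{1+(\eta\varepsilon_e+\eta^2)(\eta\varepsilon_e'+\eta^2)\}\\&\le e^{1/32}\,\mathbb E\exp\Big\{\frac{\eta^2}{2}\big(\langle v,v'\rangle^2+\langle v,1_n\rangle^2+\langle v',1_n\rangle^2\big)\Big\}\\&\le e^{1/32}(1-3n\eta^2)^{-1/2}\le4 .\end{aligned}$$

The last line uses Hölder's inequality and the bound $\mathbb E\exp(zZ^2/2)\le(1-zn)^{-1/2}$ for a sum $Z$ of $n$ independent random signs.

By Cauchy's formula, the $j$th Taylor coefficient of $\mathcal L_t$ has $L^2$ norm at most $2\cdot4^j$. The terms with $j\le L$ cancel between the two mixtures. So the total variation distance is at most
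$$\frac12\sum_{j>L}(2\cdot4^j)(2\cdot8^{-j})=2^{1-L}. \qquad ∎$$

#### 6.3.2 Proof of Lemma 6.4

Let $q$ be a polynomial of degree at most $L$ with $|q(y)|\le1+L^2y$ on $[0,1]$. Write $q(y)=q(0)+yq_1(y)$. Then $|q_1|\le3L^2$ on $[L^{-2},1]$. By Lemma 6.8,
$$|q_1(-x)|\le3L^2\exp\bigg(2L\sqrt{\frac{x+L^{-2}}{1-L^{-2}}}\bigg)\le3L^2e^{4a}.$$
Thus $|q(-x)|\le1+3a^2e^{4a}\le e^{7a}$.

The Hahn–Banach and Riesz theorems now give a signed measure $\nu=\nu^+-\nu^-$ on $[0,1]$ such that
$$\int q\,d\nu=q(-x)\ \text{ whenever }\deg q\le L,\qquad \int(1+L^2y)\,d|\nu|(y)\le e^{7a}.$$

Put $\pi=e^{-7a}$ and $\pi_0=1-\pi\nu^+([0,1])\ge0$. The measures
$$\nu_0=\pi\nu^++\pi_0\delta_0,\qquad \nu_1=\pi\delta_{-x}+\pi\nu^-+\pi_0\delta_0$$
have total mass one and the same first $L$ moments. Their first absolute moments are at most $L^{-2}+\pi x\le2L^{-2}$. ∎

### 6.4 Proof of Theorem 4.3

Put $N=\lfloor\min\{k/2,\sqrt d\}\rfloor$, $a=\min\{M,1\}/4$, $\tau=a/2$ and $u=\tau/\sqrt d$. We use logit matrices
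$$\Theta_{ij}=\log p+\sum_l\log(1+\zeta_{li}\zeta_{lj})$$
built from at most $N$ vectors $\zeta_l\in\mathbb R^n$, which we call layers. All coordinates have independent uniform signs. There are two kinds of layers.

- A *flat* layer has $\zeta_{li}^2=u$ for every node $i$.
- *Peaked* layers are generated in sequence. If node $i$ was selected in an earlier peaked layer, then $\zeta_{li}^2=u$. Otherwise, independently over nodes, it is selected with probability $u/a$. A node selected in this layer has $\zeta_{li}^2=a$, and a node not yet selected has $\zeta_{li}=0$.

Given the existing layers, a new layer of either kind has independent symmetric coordinates with second moment $u$.

Let $\mathbb E_{r,t}$ denote expectation with $r$ peaked and $t$ flat layers. Under $\Pi_1$, the pair $(r,t)$ is uniform on $\mathcal T=\{(r,t)\in\mathbb Z_{\ge0}^2:r+t\le N\}$. Under $\Pi_0$, draw the same pair and use $r+t$ flat layers.

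*Step 1: the priors lie in the model.* We have
$$\log(1+xy)=\operatorname{artanh}(xy)-\big\{-\tfrac12\log(1-x^2y^2)\big\}.$$
Both $\operatorname{artanh}(xy)$ and the term in braces are power series in $xy$ with nonnegative coefficients. So both are positive semi-definite kernels. Each has rank at most two on a layer, because a layer has at most two nonzero magnitudes.

Summing over layers gives $\Theta=(\log p)1_n1_n^\top+H^{\rm odd}-H^{\rm even}$, where the last two matrices are positive semi-definite with rank at most $k$. Since $\sum_l\zeta_{li}^2\le a+Nu\le2a$, their diagonal entries are at most $4a\le M$. Thus $\Theta\in\mathcal F(k,k)$ always, and all edge probabilities are at most $2p$. If every layer is flat, $H^{\rm even}$ is constant and can be absorbed into $\alpha$. Then $\Theta\in\mathcal H_0$.

*Step 2: separation.* Suppose there are $r\ge1$ peaked layers, and let $S_1,\dots,S_r$ be their disjoint sets of selected nodes. Since $Nu/a\le1/2$, each $|S_l|$ is binomial with mean between $\lambda/4$ and $\lambda/2$. As $\lambda\ge\sqrt n$, all these sizes lie in $[\lambda/8,\lambda]$ with probability $1-o(1)$.

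On this event, put $Z=J(\sum_l1_{S_l}1_{S_l}^\top)J\succeq0$. Then $\|Z\|_{\rm F}\le\lambda\sqrt r$ and $\operatorname{Tr}Z\le\lambda r$. The average of $\zeta_{li}^2$ over nodes is $o(1)$. Keeping only the first term of the power series for $H^{\rm even}$ therefore gives
$$\langle H^{\rm even},Z\rangle\ge\frac12\sum_{l\le r}\langle\zeta_l\circ\zeta_l,\,J1_{S_l}\rangle^2\ge c\lambda^2r .$$

The variable $\langle H^{\rm odd},Z\rangle$ is nonnegative, and its mean over the signs is at most $M\operatorname{Tr}Z=o(\lambda^2r)$. By Markov's inequality, with probability $1-o(1)$,
$$\operatorname{dist}(\Theta)\ge-\langle\Theta,Z\rangle/\|Z\|_{\rm F}\ge c\lambda\sqrt r .$$
For any $\epsilon>0$, we have $\Pi_1(r\le\epsilon N)\le2\epsilon+O(1/N)$. Since $\lambda^2N\asymp\psi_n^2$, part 1 follows.

*Step 3: changing one layer.* Let $g$ have degree at most $D=1/(64p)$. We claim that for $r+t<N$,

$$|\mathbb E_{r+1,t}\,g-\mathbb E_{r,t+1}\,g|\le8\sqrt p\,(\mathbb E_{r,t}\,g^2)^{1/2}. \tag{17}$$

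Condition on the $r+t$ common layers, and apply (14) with $x_e=\zeta_i\zeta_j$ for the new layer $\zeta$. Let $\delta_F$ be the difference in $\mathbb E\mu^F$ between a peaked and a flat new layer. By the Cauchy–Schwarz and Jensen inequalities, it suffices to show that $\sum_{|F|\le D}\delta_F^2\le64p$.

Expand each $\mu_e$ in powers of $\zeta_i\zeta_j$. The coefficient of the $h$th power, $h\ge1$, has modulus at most $(2p)^{h/2}$. This writes $\mu^F$ as a sum over multigraphs $\Gamma$ with support $F$. Suppose $\Gamma$ has $m$ edges, counted with multiplicity, and $v$ non-isolated vertices. Its coefficient has modulus at most $(2p)^{m/2}$.

The monomial in $\zeta$ attached to $\Gamma$ has mean zero under both kinds of layer if some degree is odd. Its two means agree if all degrees equal two. In the remaining case, all degrees are even, $m>v$, and both means lie in $[0,u^v]$. The sum of $2^{-m}$ over all multigraphs with support $F$ equals one. So the Cauchy–Schwarz inequality gives
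$$\delta_F^2\le\sum_\Gamma(4p)^mu^{2v},$$
where the sum runs over the remaining case.

A multigraph with even degrees is an edge-disjoint union of cycles. Listing these cycles gives a word of $m$ vertices. The word and its division into cycles are determined by the break points, the positions and values of the $v$ first appearances, and the $m-v$ repeated letters. Hence there are at most $4^mn^vv^{m-v}$ such multigraphs.

We have $v\le2D$, so $16pv\le1/2$. Also $16pnu^2=16\tau^2\le1/2$. Therefore
$$\sum_{|F|\le D}\delta_F^2\le\sum_{1\le v\le2D}(16\tau^2)^v\sum_{h\ge1}(16pv)^h\le32p\sum_{v\ge1}v2^{-v}=64p .$$
This proves (17).

*Step 4: changing all layers.* Use (17) to move from $(r,t)$ to $(0,r+t)$ one layer at a time, and average over $\mathcal T$. Each element of $\mathcal T$ appears on the right side of (17) at most $N$ times. By Jensen's inequality,
$$|\mathbb E_{\Pi_1}g-\mathbb E_{\Pi_0}g|\le8N\sqrt p\,(\mathbb E_{\Pi_1}g^2)^{1/2}.$$
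Applying this to $g-\mathbb E_{\Pi_1}g$ proves part 2. ∎

### 6.5 Additional technical lemmas

The constants in this section are universal.

**Lemma 6.5** ([23], Corollary 3.12 and Remark 3.13). *Let $E$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered. Suppose $|E_{ij}|\le v_*$ and $\max_i\sum_j\mathbb EE_{ij}^2\le v^2$. Then $\mathbb P(\|E\|_{\rm op}\ge Cv+t)\le n\exp(-ct^2/v_*^2)$ for all $t>0$.*

**Lemma 6.6** ([24]). *Given $m\ge2$ vectors of norm at most one and $\delta\in(0,1]$, there is a linear map into dimension at most $C\delta^{-2}\log m$ that changes all their inner products and squared norms by at most $\delta$.*

**Lemma 6.7** ([25], Theorem 5.39). *If $V$ is an $n\times m$ matrix of independent uniform signs and $m=o(n)$, then $\|V^\top V/n-I\|_{\rm op}\to0$ in probability.*

**Lemma 6.8** (Chebyshev's extremal property). *If a polynomial of degree at most $L$ is bounded by one in modulus on $[y_0,y_1]$, then for $z\ge0$ its modulus at $y_0-z(y_1-y_0)$ is at most $\mathsf T_L(1+2z)\le\exp(2L\sqrt z)$.*

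We also use two facts about real symmetric matrices [26]. The Hoffman–Wielandt inequality states that the Euclidean distance between the ordered spectra of two matrices is at most their Frobenius distance. Ostrowski's theorem states that, for $\Sigma\succ0$, each ordered eigenvalue of $\Sigma^{1/2}H\Sigma^{1/2}$ equals the corresponding eigenvalue of $H$ times a number between the extreme eigenvalues of $\Sigma$.
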